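# REUSING THE TRAINING SAMPLE: THE VALUE FUNCTION ALONG A CONCORDANCE-FITTED RANKING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concordance-assisted learning uses the same outcomes twice. It ranks patients by maximizing the estimated concordance, and then cuts the ranking by maximizing the estimated value. We ask how much the first step distorts the second when $s$ of $p$ covariates are fitted. Let $D=s\log(np)$. Maximal inequalities bound the distortion by $(D/n)^{3/4}$, and this order is attained by other directions of the same accuracy. We show that for the concordance maximizer the order is $D/n$. In a randomized trial with normal errors, the in-sample value curve is exactly a fresh-outcome value curve plus a nonnegative curve, whose height is controlled by its area. It follows that the procedure attains the minimax regret $D/n+n^{-2/3}$ in high dimension without sample splitting. Its in-sample value is asymptotically normal when $D=o(n^{1/2})$, and its threshold has a Chernoff limit when $D=o(n^{1/3})$.

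*Key words and phrases.* Concordance, value function, optimal treatment regime, winner's curse, coupling.

## 1. Introduction.

A treatment regime recommends a treatment from a patient's baseline covariates. One way to learn a regime is to maximize an estimate of its value (Zhang et al. (2012)). Another is concordance-assisted learning (CAL, Fan et al. (2017)), which fits a linear score by maximizing a concordance function and uses the value only to choose a threshold. Shi, Song and Lu (2021) built an information criterion on each function. In their applications to CAL, the estimated value is evaluated at a concordance maximizer computed from the same observations.

This raises a question about the two functions jointly. *How much does fitting the concordance overfit the value?* When the model has fixed size, the effect is negligible and the threshold has cube root asymptotics (Fan et al. (2017)). The same is true once a model of fixed size has been selected consistently, which is the setting of Shi, Song and Lu (2021). Neither result applies when the number of fitted covariates grows, or when some coefficients are too small to be selected reliably.

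Several lines of work are related. Fan et al. (2020) obtained rates and Bahadur bounds for rank estimators in increasing dimension, and Shin and Todorov (2021) studied best subset rank prediction. These papers concern the first step only. Mukherjee, Banerjee and Ritov (2021) studied direct maximization of a discontinuous score in high dimension. Yadlowsky et al. (2025) developed inference for the area under a value curve when the ranking comes from separate data. The upward bias of a value reported for a selected policy is known as the winner's curse (Andrews, Kitagawa and McCloskey (2024), Bastani, Bastani and McLaughlin (2026)). Russo and Zou (2020) bounded such biases by the information used in selection. We know of no sharp analysis of the second step of CAL in growing dimension.

The difficulty is that both objective functions are discontinuous. Write $D=s\log(np)$. The fitted direction has error of order $(D/n)^{1/2}$, so about $(nD)^{1/2}$ patients lie on the wrong side of a given threshold. Localized maximal inequalities (Massart and Nédélec (2006)), or the information bound just mentioned, then give a distortion of order $(D/n)^{3/4}$. This is the best that follows from accuracy alone (Theorem 5.3). Linearization does not close the gap. The remainder bound of Fan et al. (2020) is no smaller than $(p/n)^{5/8}$, and over a ball of that radius the same inequalities give $(p/n)^{13/16}$.

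This paper makes three contributions. First, we give an exact decomposition of the in-sample value curve into a fresh-outcome curve and a nonnegative excess. The area under the excess measures the optimism of the concordance.

Second, we show that the expected maximum of the excess is at most a constant times its expected area plus $D/n$. This needs no model for the contrast function. Under the monotonic index model the maximum is of order $D/n$, which cannot be improved.

Third, we deduce the following properties of CAL, with no condition on the smallest nonzero coefficient.

| | From maximal inequalities | This paper |
|---|---|---|
| Regret | $(D/n)^{3/4}+n^{-2/3}$ | $D/n+n^{-2/3}$ (minimax) |
| Normal limit of the in-sample value | $D=o(n^{1/3})$ | $D=o(n^{1/2})$ |
| Chernoff limit of the threshold | $D=o(n^{1/9})$ | $D=o(n^{1/3})$ |

These results assume a balanced trial with normal errors, and those in the table also assume that the main effect has been approximately removed. For general propensity scores and baselines, we prove the bound $D/n$ for the bias at each fixed budget.

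Section 2 describes the procedure and Section 3 states the main results. Section 4 treats general pseudo-outcomes, and Section 5 gives applications and lower bounds. Technical results are collected in Section 6. A discussion follows in Section 7, and all proofs are in Section 8.

## 2. Value and concordance along a fitted ranking.

### 2.1. Model setup and notation.

We observe i.i.d. triples $(X_i,A_i,Y_i)$, $i\le n$, with covariates $X_i\in\mathbb R^p$, treatment $A_i\in\{0,1\}$ and response $Y_i$. The propensity score $\pi(x)$ is known. The contrast is $\tau(x)=\mathrm E(Y|X=x,A=1)-\mathrm E(Y|X=x,A=0)$. The pseudo-outcomes
$$W_i=\frac{\{A_i-\pi(X_i)\}Y_i}{\pi(X_i)\{1-\pi(X_i)\}}$$
satisfy $\mathrm E(W_i|X_i)=\tau(X_i)$. We write $\mathbf X$ and $\mathbf A$ for all the covariates and treatments, and $\|\cdot\|$ for the Euclidean norm.

### 2.2. Value and concordance function.

For the regime $\mathbb I(x^T\beta>t)$, put
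$$V(\beta,t)=\mathrm E\,\tau(X)\mathbb I(X^T\beta>t),\qquad \widehat V(\beta,t)=\frac1n\sum_iW_i\,\mathbb I(X_i^T\beta>t).$$
These are the value and its inverse propensity weighted estimator, measured relative to treating nobody. The estimated concordance is
$$\widehat C(\beta)=\frac1{n(n-1)}\sum_{i\ne j}(W_i-W_j)\mathbb I(X_i^T\beta>X_j^T\beta).$$

Suppose the scores $X_i^T\beta$ are distinct. Let $r(\beta)\in\mathbb R^n$ be their increasing ranks divided by $n$; we call it a ranking. Let $e_k(r)\in\{0,1\}^n$ indicate the $k$ patients ranked highest by $r$. Then
$$\widehat C(\beta)=\frac{2\langle W,r(\beta)\rangle}{n-1}-\frac{n+1}{n(n-1)}\sum_iW_i,\qquad r=\frac1n\sum_{k=1}^ne_k(r).\tag{2.1}$$
This is the familiar relation between concordance and the area under the Qini curve (cf. Yadlowsky et al. (2025)).

### 2.3. Estimating procedure.

Let $\mathcal B$ be the set of unit vectors with at most $s_n$ nonzero entries and distinct scores. For a fixed $\kappa\ge0$, define
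$$\hat\beta\in\arg\max_{\beta\in\mathcal B}\{n\widehat C(\beta)-\kappa\log(np)\|\beta\|_0\},\qquad \hat t\in\arg\max_t\widehat V(\hat\beta,t).\tag{2.2}$$
The first step maximizes the concordance information criterion (CIC). The choice $\kappa=0$, $s_n=p$ gives ordinary CAL. With $\hat r=r(\hat\beta)$, the *in-sample value curve* is
$$\widehat V_k=n^{-1}\langle W,e_k(\hat r)\rangle,\qquad k=0,\dots,n.$$

Throughout, $n,p\ge2$ and $D=s_n\log(np)\le n$. Let $\mathcal R=\{r(\beta):\beta\in\mathcal B\}$, which we assume nonempty. On a support of size $j$, rankings correspond to cells of an arrangement of $\binom n2$ hyperplanes. Hence vectors with at most $j$ nonzero entries produce at most $(np)^{2j}$ rankings, and $\log|\mathcal R|\le2D$.

## 3. Overfitting of the value curve.

We use the following conditions, in which $K\ge1$ is a constant.

**(A1.)** $\pi\equiv1/2$ and $Y=m(X)+(A-1/2)\tau(X)+\varepsilon/2$, where $\varepsilon\sim N(0,1)$ is independent of $(X,A)$.

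**(A2.)** For all orthonormal $u,v$ supported on a common set of at most $2s_n$ coordinates, $(X^Tu,X^Tv)$ has a density $f_{u,v}$ with
$$K^{-1}\mathbb I(x\in[-2,2]^2)\le f_{u,v}(x)\le K\exp(-\|x\|^2/K).$$

**(A3.)** $\tau(x)=Q(x^T\beta_0)$, where $\|\beta_0\|=1$ and $\|\beta_0\|_0\le s_n$. All difference quotients of $Q$ lie in $[K^{-1},K]$, and $Q(t_0)=0$ for some $|t_0|\le1$.

**(A4.)** $\sup_x|m(x)|\le K(D/n)^{1/4}$.

The error variance in (A1) only fixes the scale. Under (A1),
$$W_i=\tau(X_i)+\xi_i+\epsilon_i,\qquad \xi_i=2(2A_i-1)m(X_i),$$
where $\epsilon\sim N(0,I_n)$ is independent of $(\mathbf X,\mathbf A)$. Condition (A2) holds for centered normal covariates whose sparse eigenvalues are bounded above and below, but it does not require elliptical symmetry. Condition (A3) is the monotonic index model. In (A4), $m$ is the main effect that remains after a fixed or externally fitted prognostic score has been subtracted from $Y$. The letters $C,c$ denote positive constants that depend only on $K$ and $\kappa$ and may change between occurrences.

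Define
$$\omega_n=n^{-1}\mathrm E\langle\epsilon,\hat r\rangle.$$
By (2.1), $2n\omega_n/(n-1)$ is the optimism of the concordance, that is, the expected drop in $\widehat C(\hat\beta)$ when the errors are redrawn and $\hat\beta$ is kept.

**THEOREM 3.1.** *Assume (A1). On an enlarged probability space there is a vector $\epsilon^*\sim N(0,I_n)$, independent of $(\mathbf X,\mathbf A,\hat r)$, such that the curve $V_k^*=n^{-1}\langle W-\epsilon+\epsilon^*,e_k(\hat r)\rangle$ satisfies*
$$\widehat V_k\ge V_k^*\ \text{ for all }k\text{ almost surely},\qquad \mathrm E\,\frac1n\sum_{k=1}^n(\widehat V_k-V_k^*)=\omega_n.$$

The curve $V^*$ is distributed as if the fitted ranking had been evaluated on newly drawn outcomes. The next theorem bounds the height of the excess.

**THEOREM 3.2.** *Assume (A1) and (A2). For arbitrary $\tau$ and $m$, the coupling in Theorem 3.1 satisfies*
$$\omega_n\le\mathrm E\max_k(\widehat V_k-V_k^*)\le C(\omega_n+D/n).$$

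Under (A3), put $T_i=X_i^T\beta_0$, $q_i=Q(T_i)$ and $r_0=r(\beta_0)$. An oracle who knew $\beta_0$ would compute the curve $k\mapsto n^{-1}\langle W,e_k(r_0)\rangle$.

**THEOREM 3.3.** *Assume (A1)–(A4). Then $\omega_n\le CD/n$. Moreover, there is a vector $\tilde\epsilon\sim N(0,I_n)$, independent of $(\mathbf X,\mathbf A)$, such that $V_k^\circ=n^{-1}\langle q+\xi+\tilde\epsilon,e_k(r_0)\rangle$ satisfies*
$$\mathrm E\max_k|\widehat V_k-V_k^\circ|\le CD/n.$$

**REMARK 3.4.** The curve $V^\circ$ has exactly the law of the oracle's curve. Because the bound is uniform in $k$, it also covers a threshold chosen after inspecting the curve. Thus, although $\widehat V$ is discontinuous, it is overfitted only at the rate typical of smooth criteria.

## 4. General pseudo-outcomes.

We now drop (A1) and (A4). Let $\zeta_i=W_i-\tau(X_i)$.

**(A1′.)** Given $X_i=x$, $\zeta_i$ has a positive density $g_x$ such that $K^{-1}g_x(y)\le\int_y^\infty ug_x(u)\,du\le Kg_x(y)$ for all $y$.

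This says that the Stein kernel of $\zeta_i$ is bounded above and below. It holds if $Y$ is normal given $(X,A)$ with bounded mean and with variance bounded above and below, and $\pi$ is bounded away from 0 and 1. Indeed, $g_x$ is then a mixture of two normal densities with parameters in a compact set. The bounds follow from Mills' ratio for large $|y|$ and from compactness elsewhere.

**THEOREM 4.1.** *Assume (A1′), (A2) and (A3). For every fixed $k$,*
$$0\le\mathrm E\{\widehat V_k-n^{-1}\langle q,e_k(\hat r)\rangle\}\le CD/n.$$

The subtracted term is the true benefit of treating the $k$ patients whom the fitted score ranks highest.

## 5. Applications.

### 5.1. Regret and winner's curse.

**THEOREM 5.1.** *Under (A1)–(A4),*
$$\mathrm E\{V(\beta_0,t_0)-V(\hat\beta,\hat t)\}+\big|\mathrm E\{\widehat V(\hat\beta,\hat t)-V(\hat\beta,\hat t)\}\big|\le C(D/n+n^{-2/3}).$$

### 5.2. Limit distributions.

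Let $\mathbb Z$ be the maximizer of $B(u)-u^2$, where $B$ is a two-sided standard Brownian motion.

**THEOREM 5.2.** *Assume (A1)–(A4), and that $Q$ and the density $f$ of $T_1$ do not depend on $n$.*

(i) *If $D=o(n^{1/2})$, then*
$$\sqrt n\{\widehat V(\hat\beta,\hat t)-V(\beta_0,t_0)\}\Rightarrow N\big(0,\operatorname{Var}[(q_1+\epsilon_1)\mathbb I(T_1>t_0)]\big).$$
*The same holds with $V(\hat\beta,\hat t)$ in place of $V(\beta_0,t_0)$.*

(ii) *Suppose $D=o(n^{1/3})$, $f$ is continuous at $t_0$, and $Q$ is differentiable at $t_0$. Let $\gamma=[4/\{f(t_0)Q'(t_0)^2\}]^{1/3}$. Then*
$$n^{1/3}(\hat t-t_0)\Rightarrow\gamma\mathbb Z,\qquad n^{2/3}\{V(\beta_0,t_0)-V(\hat\beta,\hat t)\}\Rightarrow\tfrac12f(t_0)Q'(t_0)\gamma^2\mathbb Z^2.$$

### 5.3. Lower bounds.

From now on, $c_0>0$ is a sufficiently small constant depending only on $K$.

**THEOREM 5.3.** *Assume (A1) with $m=0$ and $X\sim N(0,I_p)$. Let $p\ge n$, $2\le s_n\le\sqrt p$ and $D\le c_0n$.*

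(i) *For every data-dependent regime, linear or not, there is a pair $(\beta_0,Q)$ satisfying (A3) with constant 2 under which the expected regret is at least $c(D/n+n^{-2/3})$.*

(ii) *If $\kappa=0$ and $Q(t)=t$, then $\omega_n\ge cD/n$ for some $s_n$-sparse $\beta_0$.*

(iii) *Let $Q(t)=t$ and $\beta_0=(1,0,\dots,0)^T$. There is a nonrandom finite set of $s_n$-sparse unit vectors, all within $2(D/n)^{1/2}$ of $\beta_0$, over which the maximizer $\check\beta$ of $\widehat V(\cdot,0)$ satisfies*
$$\mathrm E\{\widehat V(\check\beta,0)-V(\check\beta,0)\}\ge c(D/n)^{3/4}.$$

By (i), CAL is minimax optimal. By (ii), no coupling with a fresh-outcome curve can improve on $D/n$, since every such coupling has expected area $\omega_n$. By (iii), our bounds cannot be derived from the convergence rate of $\hat\beta$.

### 5.4. Choice of $s_n$.

With a large enough penalty, no bound on the model size has to be supplied.

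**PROPOSITION 5.4.** *Let $s=\|\beta_0\|_0$. Assume (A1)–(A4) with $s_n=3s$ and $D\le c_0n$. If $\kappa\ge\kappa_0(K)$, then with probability at least $1-2n^{-2}$ the CIC maximizer over models of all sizes has at most $3s$ nonzero entries. Theorems 5.1 and 5.2 therefore hold for it with $D=3s\log(np)$.*

## 6. Some technical results.

For $r\in\mathcal R$, define the cone
$$N(r)=\{v\in\mathbb R^n:\langle v,r-r'\rangle\ge0\text{ for all }r'\in\mathcal R\}.$$
If $r$ is the fitted ranking, it remains so after any $v\in N(r)$ is added to $W$.

### 6.1. A coupling for Gaussian selection.

**LEMMA 6.1.** *Let $\mathcal R\subset\mathbb R^n$ be finite, let $a_r$ be constants, and let $\hat r$ maximize $a_r+\langle\epsilon,r\rangle$, where $\epsilon\sim N(0,I_n)$. Then one can write $\epsilon=\epsilon^*+z$, where $\epsilon^*\sim N(0,I_n)$ is independent of $\hat r$,*
$$\langle z,v\rangle\ge0\ \text{ for all }v\in N(\hat r),\qquad\text{and}\qquad\mathrm E\|z\|^2\le2\log|\mathcal R|.$$

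Conditioning on a polyhedral selection event is standard in selective inference (Lee et al. (2016)). The coupling is the drift construction of Föllmer (1985), which Lehec (2013) used to prove transportation inequalities. We use it together with the sign of the drift.

### 6.2. Geometry of linear rankings.

**LEMMA 6.2.** *Assume (A2) and $D\le c_0n$. There is an event $\mathcal E$, determined by $\mathbf X$ and of probability at least $1-n^{-2}$, on which the following hold for all $k$ and all $\beta,\beta'\in\mathcal B$. Write $r=r(\beta)$, $r'=r(\beta')$ and $\rho=\|\beta-\beta'\|$.*

(i) *If $\rho\ge CD/n^2$, then $n\rho^2\le C\|r-r'\|^2$.*

(ii) *For a constant $C_1$,*
$$\langle e_k(r),r-r'\rangle+\frac Dn\|e_k(r)-e_k(r')\|^2\le C_1\Big(\|r-r'\|^2+\frac{D^2}n\Big).$$

(iii) *If $D\le\sqrt n$, there is a vector $\psi=\psi(r,k)$ with $\|\psi-e_k(r)\|^2\le CD$ and $Cr-\psi\in N(r)$.*

Part (iii) is the key step. It says that a step can be subtracted from the outcomes without changing the fitted ranking, provided the step is slightly spread out and a linear trend is added.

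### 6.3. Accuracy and optimism of the concordance maximizer.

Call a random vector $y$ *sub-Gaussian* if, given $\mathbf X$, its entries are independent and $\mathrm E(e^{xy_i}|\mathbf X)\le e^{Cx^2}$ for all real $x$.

**LEMMA 6.3.** *Assume (A2), (A3), $D\le c_0n$, and that $W-q$ is sub-Gaussian. Then $n\mathrm E\|\hat\beta-\beta_0\|^2\le CD$, and $\mathrm E\langle y,\hat r\rangle\le CD$ for every sub-Gaussian $y$.*

## 7. Discussion.

### 7.1. Error distribution.

Our coupling uses normal errors of constant variance. Theorem 4.1 shows that the order $D/n$ persists more generally, but only for the bias at a fixed budget. We have not proved the uniform bound under (A1′), and discrete responses are not covered.

### 7.2. Range of the results.

Theorem 5.3 shows that regret of order $n^{-2/3}$ cannot hold uniformly when $D/n^{1/3}\to\infty$. We do not know whether the threshold alone keeps its Chernoff limit beyond that point. When $p$ is small, the factor $\log n$ in $D$ may be removable.

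### 7.3. Computation.

The proofs use exact maximization in (2.2). Theorems 3.1 and 3.2 hold, with the same proofs, for exact maximization over any subset of $\mathcal B$ chosen without the responses. They do not cover an arbitrary approximate maximizer.

## 8. Proofs.

Let $j(r)$ be the smallest support size producing $r$, and let $\lambda=\kappa(n-1)\log(np)/(2n)$. By (2.1), $\hat r$ maximizes $\langle W,r\rangle-\lambda j(r)$ over $\mathcal R$. It is almost surely unique.

Call $(i,j)$ *discordant* for $(r,r')$ if $r_i>r_j$ and $r_i'<r_j'$. Writing each rank as a count of lower-ranked patients gives
$$n\langle v,r-r'\rangle=\sum_{(i,j)\text{ discordant}}(v_i-v_j),\qquad v\in\mathbb R^n.\tag{8.1}$$
In particular, $e_k(r)\in N(r)$. All rankings have the same norm, so $\langle r,r-r'\rangle=\|r-r'\|^2/2$. The number $N_d$ of discordant pairs is at most the total displacement of the ranks (Diaconis and Graham (1977)). Hence
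$$N_d\le n\|r-r'\|_1\le n^{3/2}\|r-r'\|.\tag{8.2}$$
Since $D\ge1$, the condition $D\le c_0n$ allows us to assume that $n$ is large.

### 8.1. Proofs of Lemma 6.1 and Theorem 3.1.

We use the following form of Föllmer's theorem (Föllmer (1985); see Lehec (2013)). Let $B$ be a standard Brownian motion in $\mathbb R^n$, and let $H$ be a Borel set with $\Pr(B_1\in H)>0$. Put $g(t,x)=\Pr(B_1\in H|B_t=x)$ and $u_t=\nabla\log g(t,B_t)$. Then, conditionally on $B_1\in H$, the process $B_t-\int_0^tu_s\,ds$ is a standard Brownian motion on $[0,1]$, and
$$\mathrm E\Big(\int_0^1\|u_t\|^2dt\ \Big|\ B_1\in H\Big)=-2\log\Pr(B_1\in H).$$

Using an independent Brownian bridge, construct $B$ with $B_1=\epsilon$. Let $H_r$ be the set of $\epsilon$ for which $r$ is a maximizer. On $\{\hat r=r\}$, define $z=\int_0^1u_t\,dt$ with $H=H_r$, and put $\epsilon^*=\epsilon-z$. The conditional law of $\epsilon^*$ is $N(0,I_n)$ for every $r$ of positive probability, so $\epsilon^*$ is independent of $\hat r$.

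If $v\in N(r)$, then $H_r+xv\subset H_r$ for $x\ge0$. Thus $g(t,\cdot)$ is nondecreasing in the direction $v$, and $\langle z,v\rangle\ge0$. Finally, $\mathrm E\|z\|^2$ is at most twice the entropy of $\hat r$. This proves Lemma 6.1.

For Theorem 3.1, apply the lemma conditionally on $(\mathbf X,\mathbf A)$, with $a_r=\langle W-\epsilon,r\rangle-\lambda j(r)$. Then
$$n(\widehat V_k-V_k^*)=\langle z,e_k(\hat r)\rangle\ge0.$$
By (2.1), the average of this quantity over $k$ is $\langle z,\hat r\rangle$. Its mean is $n\omega_n$, because $\mathrm E\langle\epsilon^*,\hat r\rangle=0$. ∎

### 8.2. Proof of Lemma 6.2.

*Step 1: sums over slabs.* Let $\beta,w$ be unit vectors supported on a common set of at most $2s_n$ coordinates. Put $S_i=X_i^T\beta$ and $U_i=X_i^Tw$. For all $t$ and $h>0$,
$$\mathrm E\big[e^{(1+U_1^2)/(2K)}\,\mathbb I\{|S_1-t|\le h(1+|U_1|)\}\big]\le Ch.\tag{8.3}$$
To see this, let $x$ be the projection of $X_1$ on a plane containing $\beta$ and $w$, so that $|U_1|\le\|x\|$. Within $j\le\|x\|<j+1$, the event in (8.3) has area at most $4h(j+2)^2$. Apply (A2) and sum over $j$.

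By (8.3) and the exponential Markov inequality, the sum in (8.4) below exceeds $C(nh+y)$ with probability at most $e^{-y}$. We claim that, with probability at least $1-Cn^{-3}$,
$$\sum_i(1+U_i^2)\,\mathbb I\{|S_i-t|\le h(1+|U_i|)\}\le C(nh+D)\tag{8.4}$$
for all $\beta,w,t$ and $h\ge0$.

By Markov's inequality, $\max_i\|X_i\|\le(np)^2$ except with probability $Cn^{-3}$. Take an $(np)^{-5}$-net of the pairs $(\beta,w)$, which has at most $e^{CD}$ points. Passing to the net moves each $S_i$ and $U_i$ by at most $(np)^{-3}$. For $D/n\le h\le1$, the sum is empty unless $|t|\le3(np)^2$. Round $t$ to a grid of mesh $(np)^{-3}$, and replace $h$ by a dyadic number in $[2h,4h]$. Each summand is at most twice the corresponding rounded summand, so a union bound with $y=CD$ proves (8.4) in this range. Smaller $h$ follow by monotonicity. For $h>1$, use the same argument without the indicator.

Write $\nu(t,x)=\#\{i:|S_i-t|\le x\}$. Two consequences of (8.4) are
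$$\nu(t,x)\le C(nx+D),\qquad\max_iU_i^2\le CD.\tag{8.5}$$

*Step 2: proof of (i).* Fix orthonormal $\beta,v$ as in (A2) and a dyadic $h\le1$. Put $Z_i=X_i^Tv$, and divide $[0,1]$ into bins of length $h$. For each bin, form two counts:

- patients with $S_i$ in the second fifth of the bin and $Z_i\in[1,2]$;
- patients with $S_i$ in the fourth fifth of the bin and $Z_i\in[-2,-1]$.

Use only a Poisson number of patients, with mean $n/2$. This number exceeds $n$ with probability at most $e^{-cn}$. The counts are then independent Poisson variables with means at least $\mu=nh/(10K)$.

If $\mu\ge100$, a given bin has a count below $\mu/2$ with probability at most $2e^{-\mu/8}$. This happens in half or more of the bins with probability at most $2^{1/h}(2e^{-\mu/8})^{1/(2h)}\le e^{-cn}$. If $\mu<100$, each bin has two positive counts with probability at least $c\mu^2$, and we apply Chernoff's bound to the number of such bins. In both cases, except with probability $C\exp\{-c\min(n,n^2h)\}$, at least $cn^2h$ pairs satisfy
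$$h/5\le S_i-S_j\le3h/5,\qquad Z_j-Z_i\ge2.$$

Take a union bound over a net of orthonormal pairs as in Step 1, and over dyadic $h\in[CD/n^2,1]$. With probability at least $1-Cn^{-3}$, for all $\beta,v$ and all such $h$, at least $cn^2h$ pairs satisfy $0<S_i-S_j\le h$ and $Z_j-Z_i\ge1$. Let $\mathcal E$ be the intersection of this event with (8.4).

Now write $\beta'=\beta\cos\alpha+v\sin\alpha$, where $\rho\le\alpha\le\pi$, and choose a dyadic $h\in(\rho/4,\rho/2]$. Each of the above pairs has
$$(S_i-S_j)\cos\alpha+(Z_i-Z_j)\sin\alpha<0.$$
For $\alpha<\pi/2$ this holds because $\tan\alpha>h$, and otherwise it is immediate. These pairs are discordant, so $N_d\ge cn^2\rho$. Then (8.2) gives (i).

*Step 3: proof of (ii).* Let $\rho>0$ and take $w=(\beta'-\beta)/\rho$, so that $X_i^T\beta'=S_i+\rho U_i$. Let $M(t)$ count the discordant pairs with $S_i>t\ge S_j$. For such a pair, let $l\in\{i,j\}$ have the larger $|U_l|$. Then
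$$0<S_i-S_j<\rho(U_j-U_i)\le2\rho|U_l|.\tag{8.6}$$
Both scores are therefore within $2\rho|U_l|$ of $t$. By (8.4) and (8.5),
$$M(t)\le\sum_l\mathbb I(|S_l-t|\le2\rho|U_l|)\,\nu(t,2\rho|U_l|)\le C(n\rho+D)^2.\tag{8.7}$$

Choose $t_k$ with exactly $k$ scores $S_i$ above it. By (8.1), $n\langle e_k(r),r-r'\rangle=M(t_k)$. If $b$ patients leave the top $k$ and $b$ enter it, then $M(t_k)\ge b^2$. Hence
$$\|e_k(r)-e_k(r')\|^2\le C(n\rho+D).\tag{8.8}$$
The left side of (ii) is thus at most $C(n\rho^2+D^2/n)$, and (i) completes the argument.

*Step 4: proof of (iii).* We average the step over thresholds near which the scores do not cluster at any scale. Let $h_0=D/n$ and
$$G=\{t:|t-t_k|\le h_0,\ \nu(t,x)\le Lnx\text{ for all }x>0\},$$
where $L$ is a large constant. For $x\ge h_0$, the defining inequality follows from (8.5). For $x<h_0$, it involves only the scores within $2h_0$ of $t_k$, and there are at most $CD$ of these. By the weak type Hardy–Littlewood inequality for their counting measure, the set of $t$ at which it fails has length at most $CD/(Ln)$. We may therefore fix $L$ so that $|G|\ge h_0$. Define
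$$\psi_i=\frac1{|G|}\int_G\mathbb I(S_i>t)\,dt.$$
This vector does not depend on $\beta'$, and $\|\psi-e_k(r)\|^2\le\nu(t_k,h_0)\le CD$.

By (8.1), $n\langle\psi,r-r'\rangle=|G|^{-1}\int_GM(t)\,dt$. If $\rho>h_0$, this is at most $Cn^2\rho^2$ by (8.7). If $\rho\le h_0$, use the first inequality in (8.7), the definition of $G$, and (8.4):
$$\frac1{|G|}\int_GM(t)\,dt\le\frac{8Ln\rho^2}{h_0}\sum_lU_l^2\,\mathbb I\{|S_l-t_k|\le2h_0(1+|U_l|)\}\le Cn^2\rho^2.$$
So $\langle\psi,r-r'\rangle\le Cn\rho^2$ in all cases.

Suppose $\langle\psi,r-r'\rangle>0$. Then $M(t)\ge1$ for some $t\in G$, which forces $2Ln\rho\max_l|U_l|\ge1$. By (8.5), $\rho\ge c/(n\sqrt D)$. This exceeds $CD/n^2$, because $D\le\sqrt n$ and $n$ is large. Part (i) now applies and gives
$$\langle\psi,r-r'\rangle\le C\langle r,r-r'\rangle.$$
The same inequality is trivial when its left side is zero. Thus $Cr-\psi\in N(r)$. ∎

### 8.3. Proof of Theorem 3.2.

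The lower bound follows from Theorem 3.1. For the upper bound, condition on $(\mathbf X,\mathbf A)$ and put $\Omega=\mathrm E\langle\epsilon,\hat r\rangle=\mathrm E\langle z,\hat r\rangle\ge0$. We always have
$$\mathrm E\max_k\langle z,e_k(\hat r)\rangle\le\sqrt n\,\mathrm E\|z\|\le2\sqrt{nD}.$$
This settles the case $D>c_0n$ and the contribution of $\mathcal E^c$. It remains to prove the bound $C(\Omega+D)$ on $\mathcal E$.

*Case $D\le\sqrt n$.* By Lemmas 6.1 and 6.2(iii), for every $k$,
$$\langle z,e_k(\hat r)\rangle\le\langle z,\psi(\hat r,k)\rangle+C\sqrt D\|z\|\le C\langle z,\hat r\rangle+C\sqrt D\|z\|.$$
The right side does not depend on $k$, and its mean is at most $C(\Omega+D)$.

*Case $D>\sqrt n$.* We use the Sudakov–Fernique inequality with means (Vitale (2000), Chatterjee (2005)). If two finite Gaussian vectors have equal means, and every increment of the first has variance no larger than that of the second, then the expected maximum of the first is no larger.

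Let $\eta=D/n$ and $L=4C_1$. We may assume $L\eta\le1$. Define
$$G_{r,k}=a_r+\langle\epsilon,(1-L\eta)r+\eta e_k(r)\rangle,$$
$$G'_{r,k}=a_r+\langle\epsilon,r\rangle+\sqrt2\,\eta B(k)+\eta\sqrt{2C_1D}\,g_r,$$
where the Brownian motion $B$ and the standard normal variables $g_r$ are independent of each other and of $\epsilon$. Both $\langle e_k(r),r-r'\rangle$ and $\langle e_{k'}(r'),r'-r\rangle$ are nonnegative. Expanding the square therefore gives
$$\begin{aligned}\operatorname{Var}(G_{r,k}-G_{r',k'})\le{}&(1-L\eta)\|r-r'\|^2+2\eta\langle e_k(r),r-r'\rangle+2\eta\langle e_{k'}(r'),r'-r\rangle\\&+2\eta^2\|e_k(r)-e_k(r')\|^2+2\eta^2|k-k'|.\end{aligned}$$
By Lemma 6.2(ii), this is at most
$$\|r-r'\|^2+4C_1\eta^2D\,\mathbb I(r\ne r')+2\eta^2|k-k'|=\operatorname{Var}(G'_{r,k}-G'_{r',k'}).$$
Consequently,
$$\mathrm E\max_{r,k}G_{r,k}\le\mathrm E\{a_{\hat r}+\langle\epsilon,\hat r\rangle\}+C\eta(\sqrt n+D).$$
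Restrict the maximum on the left to $r=\hat r$, cancel the common term, and divide by $\eta$. We obtain
$$\mathrm E\max_k\langle\epsilon,e_k(\hat r)\rangle\le L\Omega+C(\sqrt n+D).$$
Given $\hat r$, the sequence $\langle\epsilon^*,e_k(\hat r)\rangle$ is a standard normal random walk, so its maximal absolute value has mean at most $2\sqrt n$. Since $z=\epsilon-\epsilon^*$ and $\sqrt n<D$, the proof is complete. ∎

### 8.4. Proofs of Lemma 6.3 and Proposition 5.4.

On $\mathcal E$, (8.5) and (A3) give $|r_{0,i}-r_{0,j}|\le C(|q_i-q_j|+D/n)$. Let $r$ be any ranking of the patients. Summing over the pairs discordant for $(r_0,r)$, and using (8.1) and (8.2), we get
$$\tfrac12\|r-r_0\|^2\le C\langle q,r_0-r\rangle+CDn^{-1/2}\|r-r_0\|.$$
Hence, for some $b>0$ depending only on $K$,
$$\langle q,r_0-r\rangle\ge2b\|r-r_0\|^2-CD^2/n.\tag{8.9}$$

For sub-Gaussian $y$, the exponential Markov inequality gives
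$$\Pr\{\langle y,r-r_0\rangle-b\|r-r_0\|^2>x\mid\mathbf X\}\le e^{-cx}.\tag{8.10}$$
So $\Xi(y)=\max_{r\in\mathcal R}\{\langle y,r-r_0\rangle-b\|r-r_0\|^2\}$ is nonnegative and has mean at most $CD$.

By the definition of $\hat r$, $\langle W,\hat r-r_0\rangle\ge-CD$. With (8.9), this gives $b\|\hat r-r_0\|^2\le\Xi(W-q)+CD$ on $\mathcal E$. Since $\|\hat r-r_0\|^2\le n$ always, $\mathrm E\|\hat r-r_0\|^2\le CD$. Lemma 6.2(i) now yields the bound on $\hat\beta$. Finally,
$$\mathrm E\langle y,\hat r\rangle=\mathrm E\langle y,\hat r-r_0\rangle\le\mathrm E\,\Xi(y)+b\,\mathrm E\|\hat r-r_0\|^2\le CD.$$
This proves Lemma 6.3.

For Proposition 5.4, apply (8.10) to $y=W-q$ and take a union bound over the at most $(np)^{2j}$ rankings with $j(r)=j$, for every $j\ge1$. Together with (8.9), this shows that with probability at least $1-2n^{-2}$,
$$\langle W,r-r_0\rangle\le C_2\{j(r)+s\}\log(np)$$
for all linear rankings $r$, where $C_2$ depends only on $K$. The CIC maximizer satisfies $\lambda\{j(r)-s\}\le\langle W,r-r_0\rangle$. If $\kappa\ge8C_2$, it follows that $j(r)\le3s$, so the maximizer also solves (2.2). By the Cauchy–Schwarz inequality, the exceptional event contributes $O(1/n)$ to the expectations in Theorem 5.1. ∎

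### 8.5. Proof of Theorem 3.3.

Permute $\epsilon^*$ into $\tilde\epsilon$ so that $\langle\tilde\epsilon,e_k(r_0)\rangle=\langle\epsilon^*,e_k(\hat r)\rangle$ for all $k$. The permutation is a function of $(\mathbf X,\hat r)$. Hence $\tilde\epsilon$ is standard normal and independent of $(\mathbf X,\mathbf A)$, and
$$n(V_k^\circ-V_k^*)=\langle q+\xi,e_k(r_0)-e_k(\hat r)\rangle.\tag{8.11}$$

The maxima of all the curves have bounded second moments. The theorem is therefore trivial if $D>c_0n$, and $\mathcal E^c$ contributes $O(1/n)$. We make the same two reductions in Sections 8.6 and 8.7. Both $\epsilon$ and $\xi+\epsilon$ are sub-Gaussian. By Lemma 6.3, $\omega_n\le CD/n$, and $\rho=\|\hat\beta-\beta_0\|$ satisfies $\mathrm E\rho^2\le CD/n$. In view of Theorem 3.2, it remains to bound (8.11) on $\mathcal E$.

Use the notation of Step 3 with $\beta=\hat\beta$ and $\beta'=\beta_0$. Match each patient $i$ who is in the top $k$ only under $\hat r$ with a distinct patient $j$ who is in the top $k$ only under $r_0$. By (8.6), both $T_j-T_i$ and $|S_l-t_k|$ lie in $[0,2\rho|U_l|]$. Each index $l$ occurs in at most one matched pair. By (A3) and (8.4),
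$$0\le\langle q,e_k(r_0)-e_k(\hat r)\rangle\le C\rho(n\rho+D).$$
The right side has mean at most $CD$.

Given $\mathbf X$, the $\xi_i$ are independent, symmetric and bounded by $2K(D/n)^{1/4}$. There are at most $(n+1)e^{2D}$ vectors $e_k(r_0)-e_k(r)$. By Hoeffding's inequality, the largest absolute inner product of $\xi$ with their normalized versions has second moment at most $CD(D/n)^{1/2}$. The Cauchy–Schwarz inequality and (8.8) give
$$\mathrm E\,\mathbb I_{\mathcal E}\max_k|\langle\xi,e_k(r_0)-e_k(\hat r)\rangle|\le C(D/n)^{1/4}\{D(n\mathrm E\rho+D)\}^{1/2}\le CD.\qquad∎$$

### 8.6. Proof of Theorem 4.1.

The quantity to be bounded is $n^{-1}\m E\langle\zeta,e_k(\hat r)\rangle$. Condition on $\mathbf X$. Comparing the optimality inequalities at two values of $W_i$ shows that $\hat r_i$ is nondecreasing in $W_i$. So each term $\mathrm E\,\zeta_ie_k(\hat r)_i$ is nonnegative, which proves the lower bound.

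Let $H(y)=\int_y^\infty ug_x(u)\,du$. Then $H'(y)=-yg_x(y)$, and (A1′) gives $g_x(y)\le Ce^{-y^2/(2K)}$. Thus $\zeta$ is sub-Gaussian. Integration by parts gives $\mathrm E\,\zeta_i\phi(\zeta_i)=\mathrm E\,\varsigma_i\phi'(\zeta_i)$ for bounded Lipschitz $\phi$, where $\varsigma_i=H(\zeta_i)/g_x(\zeta_i)\in[K^{-1},K]$.

We interpolate with a smoothed maximum, as in Chatterjee (2005) and Nourdin, Peccati and Viens (2014). Let $\eta=D/n$ and $L=4K^2C_1$, where we may assume $L\eta\le1/2$. With $a_r=\langle q,r\rangle-\lambda j(r)$, define, for $0\le x\le\eta$,
$$\Phi(x)=\eta\,\mathrm E\log\sum_{r\in\mathcal R}\exp\big[\eta^{-1}\{a_r+\langle\zeta,(1-Lx)r+xe_k(r)\rangle\}\big].$$
Draw $r,r'$ independently, with probabilities proportional to the summands. Put $\delta=r-r'$ and $\Delta=e_k(r)-e_k(r')$. Differentiating and integrating by parts, we obtain
$$\Phi'(x)=\frac1{2\eta}\mathrm E\sum_i\varsigma_i\{(1-2Lx)\Delta_i\delta_i+x\Delta_i^2-L(1-Lx)\delta_i^2\}.$$
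Every product $\Delta_i\delta_i$ is nonnegative. On $\mathcal E$, Lemma 6.2(ii) therefore bounds the sum by
$$K\{\langle\Delta,\delta\rangle+\eta\|\Delta\|^2\}-\frac L{2K}\|\delta\|^2\le2KC_1\eta D.$$
Hence $\Phi(\eta)\le\Phi(0)+C\eta D$.

Bound $\Phi(\eta)$ below by keeping only the term $r=\hat r$. Bound $\Phi(0)$ above by $\mathrm E\{a_{\hat r}+\langle\zeta,\hat r\rangle\}+2\eta D$. After division by $\eta$,
$$\mathrm E\langle\zeta,e_k(\hat r)\rangle\le L\,\mathrm E\langle\zeta,\hat r\rangle+CD.$$
Average over $\mathbf X$ and apply Lemma 6.3. ∎

### 8.7. Proofs of Theorems 5.1 and 5.2.

Let $k_0=\#\{i:T_i>t_0\}$ and $\hat k=\#\{i:X_i^T\hat\beta>\hat t\}$. Put $\rho=\|\hat\beta-\beta_0\|$ and $\Delta=\max_k|\widehat V_k-V_k^\circ|$.

*The number treated.* The quantity $\langle q,e_{k_0}(r_0)-e_k(r_0)\rangle$ is a sum of $|Q(T_i)|\ge|T_i-t_0|/K$ over $|k-k_0|$ patients. If $|k-k_0|\ge CD$, then by (8.5) at least half of them have $|T_i-t_0|\ge c|k-k_0|/n$. So, on $\mathcal E$,
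$$n(V_k^\circ-V_{k_0}^\circ)\le\Gamma+CD-c(k-k_0)^2/n,$$
where
$$\Gamma=\max_k\{\langle\xi+\tilde\epsilon,e_k(r_0)-e_{k_0}(r_0)\rangle-c(k-k_0)^2/n\}.$$
Let $M_l$ be the largest absolute value of this inner product over $|k-k_0|\le2^ln^{2/3}$. Doob's inequality gives $\mathrm EM_l^2\le C2^ln^{2/3}$. Since $(x-a)_+\le x^2/a$,
$$\mathrm E\Gamma\le\mathrm EM_0+\sum_{l\ge1}\mathrm E(M_l-c4^{l-1}n^{1/3})_+\le Cn^{1/3}.$$
As $\hat k$ maximizes $\widehat V_k$, we have $V^\circ_{\hat k}\ge\max_kV_k^\circ-2\Delta$. Theorem 3.3 now yields
$$\mathrm E\Big(\frac{\hat k-k_0}n\Big)^2+\mathrm E|\widehat V(\hat\beta,\hat t)-V^\circ_{k_0}|\le C(D/n+n^{-2/3}).\tag{8.12}$$

*The threshold.* Let $F_\beta$ be the distribution function of $X^T\beta$, and let $F=F_{\beta_0}$. Let $\Lambda$ be the largest difference between $F_\beta(t)$ and its empirical version, over $s_n$-sparse $\beta$ and all $t$. The Vapnik–Chervonenkis inequality gives $\mathrm E\Lambda^2\le CD/n$, and (8.3) gives $\sup_t|F_{\hat\beta}(t)-F(t)|\le C\rho$. Choose $\tilde t$ with exactly $\hat k$ of the $T_i$ above it. Then
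$$|F(\tilde t)-F(t_0)|\le|\hat k-k_0|/n+2\Lambda,\qquad|F(\hat t)-F(\tilde t)|\le C\rho+2\Lambda.\tag{8.13}$$
The density of $T_1$ is bounded below on $[-2,2]$. Hence $\mathrm E\min\{(\hat t-t_0)^2,1\}\le C(D/n+n^{-2/3})$.

*The regret.* For a new patient, put $T=X^T\beta_0$ and write $X^T\hat\beta=T+\rho U$. The fitted and optimal regimes disagree only if $|T-t_0|\le h(1+|U|)$, where $h=\rho+|\hat t-t_0|$. By (A3) and (8.3), the regret is at most $C\min(h^2,1)$. This proves the regret bound. Since $\mathrm EV_{k_0}^\circ=V(\beta_0,t_0)$, (8.12) completes the proof of Theorem 5.1.

*Theorem 5.2(i).* By (8.12),
$$\widehat V(\hat\beta,\hat t)=\frac1n\sum_i(q_i+\xi_i+\tilde\epsilon_i)\mathbb I(T_i>t_0)+o_p(n^{-1/2}).$$
The terms in $\xi_i$ contribute $o_p(n^{-1/2})$ by (A4), and the central limit theorem applies to the rest. The regret is also $o_p(n^{-1/2})$.

*Theorem 5.2(ii).* Write $V^\circ(t)=n^{-1}\sum_i(q_i+\xi_i+\tilde\epsilon_i)\mathbb I(T_i>t)$. The usual one-dimensional cube root limit (Kim and Pollard (1990)) gives
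$$n^{2/3}\{V^\circ(t_0+un^{-1/3})-V^\circ(t_0)\}\Rightarrow\sqrt{f(t_0)}\,B(u)-\tfrac12f(t_0)Q'(t_0)u^2$$
uniformly on compact sets. Here the terms in $\xi_i$ vanish by Doob's inequality and (A4).

The point $\tilde t$ maximizes $V^\circ$ up to $2\Delta=o_p(n^{-2/3})$. By (8.12) and (8.13), $n^{1/3}(\tilde t-t_0)$ is tight and $\hat t-\tilde t=o_p(n^{-1/3})$. The limit process is continuous and has a unique maximizer, distributed as $\gamma\mathbb Z$. The argmax theorem (van der Vaart and Wellner (1996), Theorem 3.2.2) gives the first limit.

By (8.3),
$$|V(\hat\beta,\hat t)-V(\beta_0,\hat t)|\le C\rho(\rho+|\hat t-t_0|)=o_p(n^{-2/3}).$$
The second limit follows by expanding $V(\beta_0,t_0)-V(\beta_0,\hat t)=\int_{t_0}^{\hat t}Q(t)f(t)\,dt$. ∎

### 8.8. Proof of Theorem 5.3.

From the last $p-1$ coordinates, form $s_n-1$ disjoint blocks of a common size $b\ge\sqrt p$. Consider unit vectors with one entry $(s_n-1)^{-1/2}$ in each block and zeros elsewhere. Greedy selection gives a family $\mathcal U$ whose members differ pairwise in at least half of the blocks, with
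$$e^D\ge|\mathcal U|\ge(\sqrt b/2)^{s_n-1}\ge e^{c_1D}$$
for an absolute constant $c_1\in(0,1)$. Put $\beta_u=(\sqrt{1-\delta^2},\delta u^T)^T$. The pairwise distances lie in $[\delta,\sqrt2\delta]$. Two of the regimes $\mathbb I(x^T\beta_u>0)$ disagree with probability at least $\delta/4$, since that probability is the angle between their directions divided by the straight angle.

*(i).* Take $Q(t)=t$ and $\delta^2=c_1D/(4n)$. The pairwise Kullback–Leibler divergences are at most $n\delta^2$. By Fano's inequality, every estimator of a uniformly drawn $u$ errs with probability at least $1/2$. A regime that disagrees with the optimal one with probability $x$ has regret at least $cx^2$, because the density of the index is bounded. Estimating $u$ by the regime nearest to the fitted one gives the lower bound $cD/n$.

Next fix $\beta_0$, and compare $Q_0(t)=t$ with $Q_1(t)=t-(h-|t|)_+/2$, where $h=n^{-1/3}$. Their zeros are $0$ and $h/3$, and the divergence between the two models is at most $nh^3/8=1/8$. Le Cam's two-point argument gives the lower bound $cn^{-2/3}$.

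*(ii).* The same use of Fano's inequality gives a $u$ for which $\mathrm E\|\hat\beta-\beta_u\|^2\ge cD/n$ when $\beta_0=\beta_u$. Since $\kappa=0$, we have $\langle\epsilon,\hat r-r_0\rangle\ge\langle q,r_0-\hat r\rangle\ge0$. By (8.9) and Lemma 6.2(i),
$$n\omega_n\ge cD-CD^2/n,$$
which is at least $cD/2$ when $c_0$ is small.

*(iii).* Take $\delta=(D/n)^{1/2}$, and let $d_u\in\{0,1\}^n$ have entries $\mathbb I(X_i^T\beta_u>0)$. By Chernoff's bound, $\|d_u-d_{u'}\|^2\ge n\delta/8$ for all $u\ne u'$, except with probability $e^{2D-cn\delta}\le1/2$. Sudakov's minoration states that $N$ vectors at mutual distance at least $a$ have an expected maximal inner product with $\epsilon$ of at least $ca\sqrt{\log N}$. Thus
$$\mathrm E\max_u\langle\epsilon,d_u\rangle\ge c\sqrt{n\delta D}.$$

Write $X_i^T\beta_u=T_i+\rho U_i$, where $\rho=\|\beta_u-\beta_0\|\le2\delta$. On $\mathcal E$, (8.4) gives, for every $u$,
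$$\sum_iT_i\{\mathbb I(T_i>0)-d_{u,i}\}\le\sum_i\rho|U_i|\,\mathbb I(|T_i|\le\rho|U_i|)\le CD.$$
It follows that
$$\mathrm E\widehat V(\check\beta,0)\ge V(\beta_0,0)+c(D/n)^{3/4}-CD/n.$$
Since $V(\check\beta,0)\le V(\beta_0,0)$ and $D\le c_0n$, the result follows. ∎
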